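\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\1{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\Large\textsc{Mini-batch Metropolis-Hastings beyond Tempering:\\ Global Optimization of Single-Index Models\\ at the Computational Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch Metropolis-Hastings (MH) is usually understood as a cheap approximation to full-batch MH at a raised temperature. We prove that it can be exponentially faster than full-batch MH at every temperature. We study the batch-tempered distribution of Wu, Wang and Wong when the scaling constant equals the batch size, a regime used in their experiments but excluded by their theory, and we sample it by exchanging one observation at a time. In Gaussian single-index models in dimension $d$, the mini-batch bias turns out to remove the spurious optima of the likelihood. We construct well-specified classification models in which the mini-batch chain mixes in polynomial time and finds the true parameter from $\tilde O(d)$ observations, while every local full-batch chain needs $e^{\Omega(d)}$ steps, whatever the temperature and however much data is added. With weight noise, the chain does the same for every single-index model with a bounded likelihood, using $\tilde O(d^{\max(1,k/2)})$ observations, where $k$ is the generative exponent. This matches the statistical query and low-degree lower bounds. The chain is reversible and uses no gradients, and the last result needs no smoothness.
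\end{abstract}

\section{Introduction}

Mini-batches entered Markov chain Monte Carlo (MCMC) as a compromise. An MH step on a large dataset is expensive, so one evaluates the likelihood on a subsample and tries to lose as little as possible. The theory has been built accordingly: the full-batch chain is the ideal, and theorems bound the distance from it. In this paper we ask whether a mini-batch chain can solve problems that its full-batch counterpart cannot.

Earlier work follows two lines. The first keeps the posterior exact, through pseudo-marginal constructions or randomized batch sizes \cite{andrieu2009,zhang2020}, and there are lower bounds limiting what can be saved in this way \cite{zhang2020,johndrow2020}. The second accepts that subsampling flattens the target and uses it as a form of tempering \cite{meent2014,obermeyer2014,bardenet2017,li2017}. Our starting point is the MH algorithm with batch tempering (MHBT) of Wu, Wang and Wong \cite{wu2019}, whose declared purpose is global optimization. For batch size $m$, dimension $d$ and a scaling constant $c_n$ with $dc_n^{2+\alpha}\log c_n/m\to0$, they prove that its stationary distribution is close to a tempered posterior and retains the local optima of the likelihood. This includes the bad local optima, so the result gives no advantage over ordinary tempering apart from the cost of a step. Their neural network experiments take $c_n=m$, where the bias is no longer small and those theorems do not apply.

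The standard test case for non-convex optimization in high dimension is the Gaussian single-index model, that is, one neuron with an arbitrary activation and arbitrary noise. Online SGD needs about $d^{\ell-1}$ samples when the population loss starts at order $\ell\ge2$ in the overlap with the truth \cite{benarous2021}, and Langevin dynamics falls short of the best algorithms in the related tensor model \cite{benarous2020}. The intrinsic difficulty is measured by the generative exponent $k$. Statistical query and low-degree algorithms need about $d^{k/2}$ samples, and an estimator built from the $k$-th Hermite tensor attains this \cite{damian2024}. Gradient methods can be improved by smoothing the loss \cite{biroli2020,damian2023}, by reusing batches or enlarging the learning rate \cite{lee2024,arnaboldi2024,tsiolis2025}, or by combining a label transformation with weight perturbation \cite{chen2025}. The closest MCMC result is that of Wei, Damian and Lee \cite{wei2026}, who recover the parameter from a time average of Langevin dynamics, and reach the generative exponent if the labels have been suitably transformed beforehand. These are not mixing results for a chain whose individual draws locate the truth. They also leave open whether mini-batches help an MH chain.

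We show that the bias of MHBT at $c_n=m$ is what makes it a global optimizer. In this regime the stationary distribution depends on the average of the likelihoods, where a tempered posterior depends on the average of their logarithms. The population average of the likelihood is a positive definite kernel in the candidate and true parameters. In a single-index model it is a power series in their overlap with nonnegative coefficients, whereas the expected log likelihood can have coefficients of either sign.

This leads to three results. i) A mini-batch chain that exchanges one observation per step mixes in polynomial time and finds the true parameter in every smooth single-index model. ii) With weight noise it does so for every bounded likelihood with $\tilde O(d^{\max(1,k/2)})$ samples, which is the computational threshold. iii) There are well-specified models in which full-batch chains at all temperatures, simulated annealing, simulated and parallel tempering, and MHBT in the regime analyzed in \cite{wu2019} all need superpolynomial time. We know of no earlier proof that a mini-batch MH chain is exponentially faster than full-batch MH at every temperature.

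Several ingredients are borrowed. Refreshing part of a batch is the idea of block pseudo-marginal samplers \cite{tran2016}, and replicating an auxiliary variable to raise a marginal to a power is used in \cite{doucet2002}. Coupled noisy copies of the weights appear in \cite{baldassi2016,biroli2020}, and the noise scale $d^{-1/4}$ comes from \cite{damian2023}. Our Poincar\'e inequality uses the two-scale argument of \cite{grunewald2009}.

Section~\ref{sec:methods} defines the algorithm and states the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open. The proofs of the theorems are in the appendices.

\section{Methods}
\label{sec:methods}
We begin with the model and the augmented system on which the chain runs. We then state the mixing and recovery guarantee, followed by the lower bound for tempering.

\subsection{Batch tempering with single exchanges}

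We observe iid pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim N(0,I_d)$. Given $x_i$, the response has density $p(\cdot\,|\ip{\theta^*}{x_i})$ with respect to a $\sigma$-finite measure $\lambda$. The link $p$ is known and does not depend on $d$. The unknown $\theta^*$ lies on the unit sphere $\S^{d-1}$, and $\sigma$ is the uniform distribution on the sphere. We write $q=\ip{\theta}{\theta^*}$ for the overlap, $Z$ for a standard normal variable, and $h_j$ for the orthonormal Hermite polynomials.

\begin{assum}\label{as:bounded}
The density $p(y|z)$ is bounded, and $y$ is not independent of $x$.
\end{assum}

After rescaling $\lambda$ we have $0\le p\le1$. For classification this is automatic. Put
\[
p_j(y)=\E[p(y|Z)h_j(Z)],\qquad a_j=\int p_j(y)^2\,\lambda(dy),\qquad k=\min\{j\ge1:a_j>0\}.
\]
Since $p_j(y)/p_0(y)=\E[h_j(\ip{\theta^*}{x})\,|\,y]$, the integer $k$ is the generative exponent of \cite{damian2024}.

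Let $\hat\mu(\theta)$ be the average log likelihood over the data, and $\hat\mu_I(\theta)$ the average over a batch $I$ of size $m$. MHBT targets the distribution on $(\theta,I)$ proportional to $e^{c_n\hat\mu_I(\theta)}$. We set $c_n=m$ and, unlike \cite{wu2019}, draw the batch with replacement. Summing over $I$ gives the marginal density
\[
\Big(\frac1n\sum_{i=1}^np(y_i|\ip{\theta}{x_i})\Big)^m
\]
up to a constant. For standard normal variables with correlation $q$ one has $\E[h_i(Z)h_j(Z')]=q^j\1\{i=j\}$, so
\begin{equation}\label{eq:kernel}
\E\,p(y|\ip{\theta}{x})=\sum_{j\ge0}a_jq^j .
\end{equation}
For every link, this is strictly increasing on $0\le q\le1$.

For $q<0$ the even and odd terms can compete, so we keep only the terms with the parity of $k$. Define the weight
\[
w(y,t)=\begin{cases}\frac12\big(p(y|t)+p(y|-t)\big),&k\text{ even},\\[2pt]
\frac12\big(1+p(y|t)-p(y|-t)\big),&k\text{ odd}.\end{cases}
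\]
Then $0\le w\le1$. The weight is the likelihood itself when the link is even, and also for binary labels with $p(y|-t)=1-p(y|t)$.

The batch consists of $m$ slots $s_1,\dots,s_m$. We consider two versions, indexed by a number $r\in(0,1]$.
\begin{itemize}
\item \emph{Plain batches} ($r=1$). A slot holds an index, $s=i$. A candidate for a slot is a uniform index, and its weight is $w(s)=w(y_i,\ip{\theta}{x_i})$.
\item \emph{Weight noise} ($r<1$). A slot holds an index and a noisy copy of the parameter, $s=(i,\xi)$. A candidate has $i$ uniform and $\xi\sim N(r\theta,(1-r^2)I_d/d)$, and its weight is $w(s)=w(y_i,\ip{\xi}{x_i})$.
\end{itemize}
In both cases let $\gamma_\theta(s)$ be the density of a candidate multiplied by its weight, and let $\hat F(\theta)=\int\gamma_\theta$. The joint target and its marginal are
\begin{equation}\label{eq:target}
\Pi(d\theta,ds)\propto\sigma(d\theta)\prod_{j=1}^m\gamma_\theta(s_j)\,ds_j,\qquad
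\tilde\pi(d\theta)\propto\hat F(\theta)^m\sigma(d\theta).
\end{equation}

MHBT proposes a whole new batch at every step. At $c_n=m$ such a proposal typically has acceptance probability exponentially small in $m$, so we exchange one slot at a time. For $\theta$ we use the symmetric random walk proposal
\[
Q(\theta,d\theta')\propto\big(b^2-\|\theta-\theta'\|^2\big)_+^2\,\sigma(d\theta'),\qquad b=1/(md).
\]
Both updates in Algorithm~\ref{alg} are MH steps for $\Pi$, so the chain is reversible.

\begin{algorithm}[H]
\caption{MH with batch tempering and single exchanges}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: data, batch size $m$, noise parameter $r$.
\State Draw $\theta\sim\sigma$. Fill each slot by drawing candidates $s$ until one is kept, each being kept with probability $w(s)$.
\For{$t=1,2,\dots$}
\State Choose \emph{hold}, \emph{exchange} or \emph{move} with probabilities $\frac12,\frac14,\frac14$.
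\State \emph{Exchange}: draw a uniform $j\le m$ and a candidate $s'$. Replace $s_j$ by $s'$ with probability $\min\{1,w(s')/w(s_j)\}$.
\State \emph{Move}: draw $\theta'\sim Q(\theta,\cdot)$. Accept it with probability $\min\{1,\prod_j\gamma_{\theta'}(s_j)/\gamma_\theta(s_j)\}$.
\State Record $\theta_t=\theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Polynomial mixing and recovery of the global optimum}

Weight noise smooths the likelihood automatically. For plain batches we need one more condition.

\begin{assum}\label{as:smooth}
The map $z\mapsto p(y|z)$ has three continuous derivatives, bounded uniformly in $y$ and $z$.
\end{assum}

When $k$ is even, the chain is symmetric under changing the sign of $\theta$ and of all its noisy copies. In that case we identify these two states when speaking of the spectral gap, and we set $\operatorname{dist}(\theta,\theta^*)=\min_\pm\|\theta\pm\theta^*\|$. When $k$ is odd, $\operatorname{dist}$ is the Euclidean distance.

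\begin{thm}\label{thm:main}
Let Assumption~\ref{as:bounded} hold and fix $A>0$. Let $n\le d^A$ and $\log d\le\Lambda\le d$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] (Plain batches.) Assumption~\ref{as:smooth} holds, $r=1$, and
\[
m=\big\lceil\Lambda\,d^{\max(1,\,k/2)}\big\rceil,\qquad n\ge\Lambda^2d^{\max(1,\,k-1)}(\log d)^{2k+8}.
\]
\item[(ii)] (Weight noise.) $r=d^{-1/4}$, and
\[
m=\big\lceil\Lambda\,d^{\max(5/4,\,(k+1)/2)}\big\rceil,\qquad n\ge\Lambda^2d^{\max(1,\,k/2)}(\log d)^{2k+8}.
\]
\end{enumerate}
There is a constant $C$, depending only on $p$ and $A$, such that the following holds with probability tending to one over the data as $d\to\infty$. The stationary distribution satisfies
\[
\tilde\pi\big(\operatorname{dist}(\theta,\theta^*)^2>C/\Lambda\big)\le e^{-d}.
\]
Algorithm~\ref{alg} has spectral gap at least $1/(Cm^3d^4)$, and for every $\epsilon\in(0,1)$ the law of $\theta_t$ is within $\epsilon$ of $\tilde\pi$ in total variation once $t\ge Cm^3d^4(m+\log(1/\epsilon))$.
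\end{thm}

Taking $\Lambda=\log d$, a single state of the chain after polynomially many steps is a consistent estimate of $\theta^*$, up to sign when $k$ is even. The proof is in Appendix~\ref{app:main}.

\begin{remark}
\mbox{}
\begin{enumerate}
\item Up to logarithms, the sample size in (ii) matches the statistical query and low-degree lower bounds of \cite{damian2024}. For $k\le2$, both versions use a nearly linear number of samples.
\item The algorithm only evaluates the likelihood. It uses the Hermite expansion through the integer $k$ alone, which sets $m$ and the parity of $w$.
\item In (i) the batch is a vanishing fraction of the data. In (ii) the number of slots can exceed $n$, and an observation then appears several times with different noise. An exchange still reads one observation, and a move reads none.
\end{enumerate}
\end{remark}

\subsection{Failure of tempering at every temperature}

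The population log likelihood has no positivity like that of \eqref{eq:kernel}. For a function $g$ on $\R$, write $\hat g_j=\E[g(Z)h_j(Z)]$. Consider binary labels with $p(1|z)=g(z)$, and let $\ell=\log(g/(1-g))$. Then
\begin{equation}\label{eq:loglik}
\mu(\theta):=\E\log p(y|\ip{\theta}{x})=\text{const}+\sum_{j\ge k}\hat g_j\hat\ell_j\,q^j,
\end{equation}
whereas the coefficients in \eqref{eq:kernel} are $a_j=2\hat g_j^2$ for $j\ge1$.

\begin{assum}\label{as:trap}
The labels are binary. The function $g$ is even, is bounded away from $0$ and $1$, and has three bounded continuous derivatives. Its generative exponent $k$ is finite, and $\hat g_k\hat\ell_k<0$.
\end{assum}

Proposition~\ref{prop:trap} below constructs such a link for every even $k$. Assumption~\ref{as:trap} implies Assumptions~\ref{as:bounded} and~\ref{as:smooth}, and it gives $w=p$.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as:trap} hold and fix a sufficiently small $\varepsilon>0$. There are constants $C,c>0$ such that for large $d$ and every $n\ge Cd$, the following holds with probability at least $1-e^{-d}$ over the data. Let $\theta_0\sim\sigma$, and let $T$ be the first time that $|\ip{\theta_t}{\theta^*}|\ge\varepsilon$.
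\begin{enumerate}
\item[(a)] Consider any Markov chain on $\theta$, possibly with auxiliary variables, that moves $\theta$ by at most $\varepsilon/2$ per step. Suppose it has an invariant distribution whose marginal density on the sphere is either
\begin{itemize}
\item a positive nondecreasing function of $\hat\mu(\theta)$, or
\item proportional to $\E_Ie^{c_n\hat\mu_I(\theta)}$, with $0\le c_n\le cm$ and batches drawn with or without replacement.
\end{itemize}
Start the auxiliary variables from their invariant conditional law given $\theta_0$. Then $P(T\le t)\le(t+1)e^{-cd}$.
\item[(b)] Consider random walk Metropolis for $e^{\beta_t\hat\mu(\theta)}$, proposing a move by an angle $\varphi_t\in[0,c]$ in a uniformly random direction. The inverse temperature $\beta_t\ge0$ and the angle $\varphi_t$ may depend arbitrarily on the data and the past. Then $P(T\le t)\le(t+1)e^{-c\sqrt d}$.
\end{enumerate}
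\end{thm}

Part (a) covers the posterior at every temperature, simulated tempering with any ladder, and MHBT throughout the regime of the theorems in \cite{wu2019}. It allows any local proposal, with or without gradients. Part (b) covers every annealing schedule, and covers parallel tempering by a union bound over the replicas.

For $k=2$, Theorems~\ref{thm:main}(i) and~\ref{thm:lower} apply to the same dataset of size $\tilde O(d)$, with batches of size about $d\log d$ and no weight noise. Raising $c_n/m$ from a small constant to $1$ then changes the time needed to find the optimum from exponential to polynomial. The gain carries over to the exact posterior.

\begin{cor}\label{cor:posterior}
Let Assumption~\ref{as:trap} and the conditions of Theorem~\ref{thm:main} hold. With probability tending to one over the data, Algorithm~\ref{alg} followed by a log-concave sampler gives a draw within $\epsilon+2e^{-d}$ in total variation of the posterior $\pi\propto e^{n\hat\mu}\sigma$, in time polynomial in $d$ and $1/\epsilon$.
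\end{cor}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:posterior} are proved in Appendix~\ref{app:lower}.

\section{Examples}
\label{sec:examples}

\subsubsection*{Regression with a polynomial activation}
Let $y=f(z)+N(0,\tau^2)$, where $z=\ip{\theta^*}{x}$, $\tau>0$ and $f$ is a nonconstant polynomial. Conditioning on a very large $|y|$ makes $z^2$ large, so $k\le2$. Theorem~\ref{thm:main}(ii) therefore applies with $\tilde O(d)$ observations. This includes $f=h_\ell$ for every $\ell$, although the population squared loss then starts at order $q^\ell$.

\subsubsection*{Noiseless classification}
Let $y=\1\{z\in S\}$ for any Borel set $S$ with Gaussian measure strictly between $0$ and $1$. The full-data likelihood takes only the values $0$ and $1$. It has no useful gradient, and raising it to a positive power does not change it. Theorem~\ref{thm:main}(ii) still applies. For $S=[-1,1]$ we have $k=2$, so $\tilde O(d)$ observations suffice.

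\subsubsection*{Well-specified models with a trap}
\begin{proposition}\label{prop:trap}
For every even $k\ge2$ there is a link that satisfies Assumption~\ref{as:trap} with generative exponent $k$.
\end{proposition}
\begin{proof}
The even, smooth, compactly supported functions with support in $\{h_k>0\}$ form an infinite dimensional space. So it contains some $u\ne0$ with $\hat u_j=0$ for $1\le j\le k$. The even Hermite polynomials are linearly independent on any interval, so there is also an even, smooth, compactly supported $\psi$ with $\hat\psi_j=\1\{j=k\}$ for $1\le j\le k$.

Take $g=\frac14+tu+t^3\psi$ with $t>0$ small. Then $\hat g_j=0$ for $1\le j<k$, and $\hat g_k=t^3>0$. The second derivative of the logit at $\frac14$ is $-128/9$. Hence $\hat\ell_k=-\frac{64}{9}t^2\,\E[u(Z)^2h_k(Z)]+O(t^3)<0$.
\end{proof}

For $k=2$ the condition $\hat g_2\hat\ell_2<0$ is stable under small even perturbations of $g$. For $k\ge4$ these models also indicate why the batch must keep changing. A fixed subsample of size at least $Cd$ is trapped by Theorem~\ref{thm:lower}. A smaller one lies far below the threshold $d^{k/2}$, where the lower bounds of \cite{damian2024} give evidence against every efficient algorithm.

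\section{Conclusion}
\label{sec:conclusion}

When its scaling constant equals the batch size, batch tempering changes the shape of the landscape in a way that no temperature does. In single-index models this removes the spurious optima, gives an exponential advantage over tempering, and, with weight noise, lets a reversible MH chain reach the computational threshold.

Our results assume Gaussian covariates and a known link. The running time is $d^{O(k)}$, and we have not optimized it. The main open problem is the extension to networks with several hidden units. There the overlap is a matrix, and positivity of the kernel no longer rules out spurious optima.

\appendix

\section{Proof of the main theorem}
\label{app:main}

We prove five lemmas and then Theorem~\ref{thm:main}. They show that $\log\tilde\pi$ is an increasing function of the overlap plus a perturbation that is weaker than the curvature of the sphere, and they turn this into a Poincar\'e inequality.

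Throughout, $L=\log d$ and $d$ is large. The positive constants $C,c$ depend only on $p$ and $A$ and may change between lines. We write w.h.p.\ for ``with probability tending to one''. We take $\theta^*=e_1$, write $z=\ip{e_1}{x}$, and use the coordinates
\[
\theta=\sin\alpha\,e_1+\cos\alpha\,\omega,\qquad|\alpha|\le\pi/2,\qquad\omega\perp e_1,\quad\|\omega\|=1,
\]
so that $q=\sin\alpha$. Let $\mathcal A=[0,\pi/2]$ if $k$ is even, and $\mathcal A=[-\pi/2,\pi/2]$ if $k$ is odd. For a function defined near the sphere, $\|f\|_{C^j}$ is the largest operator norm, over the sphere, of its Euclidean derivatives of order $0,\dots,j$.

Put $w_0(y)=\E\,w(y,Z)$ and
\[
G(y;t,v)=\E\,w(y,t+\sqrt vZ)-w_0(y),\qquad v(x)=(1-r^2)\|x\|^2/d.
\]
In both cases of the theorem,
\begin{equation}\label{eq:Fhat}
\hat F(\theta)=\frac1n\sum_{i=1}^n\Big[w_0(y_i)+G\big(y_i;r\ip{\theta}{x_i},v(x_i)\big)\Big].
\end{equation}
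This formula extends $\hat F$ to $\R^d$. Let $F=\E\hat F$. On the sphere $F$ depends only on $\alpha$, and a prime denotes the derivative in $\alpha$.

For $v>0$, differentiating the Gaussian density gives $|\partial_t^lG|\le C_lv^{-l/2}$ and $\partial_vG=\frac12\partial_t^2G$. For $j\ge1$, the $j$-th Hermite coefficient of $w(y,\cdot)$ is $p_j(y)$ if $j\equiv k\pmod2$, and is zero otherwise. So almost surely $\partial_t^lG(y;0,1)=0$ for $0\le l<k$. Integrating along the segment from $(0,1)$ to $(t,v)$, and using downward induction on $l$, we obtain
\begin{equation}\label{eq:G}
|\partial_t^lG(y;t,v)|\le C_l\min\big\{1,\,|t|+|v-1|^{1/2}\big\}^{(k-l)_+},\qquad v\ge1/2.
\end{equation}

Call $x$ \emph{typical} if $|\|x\|^2/d-1|\le L/\sqrt d$ and $|z|\le L$. This fails with probability at most $e^{-cL^2}$, so w.h.p.\ all the $x_i$ are typical. In case (ii), a typical $x$ has $|v(x)-1|^{1/2}\le rL$.

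\begin{lem}\label{lem:unif}
Let $dL\le n\le d^A$. For $\theta,e$ in the unit ball, put $U=|\ip{\theta}{x}|+|\ip{e}{x}|$. Suppose that $H=H(x,y;\theta,e)$ satisfies $\E H^2\le d^C$. Suppose also that for typical $x$ it is $d^C$-Lipschitz in $(\theta,e)$ and
\[
|H|\le\beta_1+\beta_2U^2\1\{U>L\},\qquad\text{where }\beta_1\ge d^{-C}.
\]
Then w.h.p.
\[
\sup_{\theta,e}\Big|\frac1n\sum_iH(x_i,y_i;\theta,e)-\E H\Big|\le C\Big(\beta_1\sqrt{\frac{dL}n}+\beta_2\frac{dL}n\Big).
\]
\end{lem}

\begin{proof}
Set $H=0$ for atypical $x$. W.h.p.\ this does not change the sum, and it changes $\E H$ by at most $d^Ce^{-cL^2}$. By the Lipschitz condition it now suffices to treat a net whose spacing is a large negative power of $d$. Such a net has at most $e^{C_1dL}$ points.

Fix a point of the net. By Hoeffding's inequality, the average of $H\1\{U\le L\}$ is within $C\beta_1\sqrt{dL/n}$ of its mean, except with probability $e^{-2C_1dL}$. The rest of $H$ is at most $(\beta_1+\beta_2)V$ in absolute value, where $V=U^2\1\{U>L\}$. Since $P(U>u)\le4e^{-u^2/8}$, we have $\E V\le1/n$ and $\E e^{V/16}\le1+1/n$. By Markov's inequality, $\sum_iV_i\le CdL$ except with probability $e^{-2C_1dL}$. A union bound and $dL/n\le1$ finish the proof.
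\end{proof}

The next lemma describes the population landscape. Let $\psi(\alpha)=1$ if $k=1$, and let $\psi(\alpha)=\sin\alpha\cdot\1\{\alpha\ge d^{-1/2}\}$ if $k\ge2$.

\begin{lem}\label{lem:pop}
On the sphere, $F\ge c$ and $\|F-\E w_0(y)\|_{C^3}\le Cr^k$. For $\alpha\in\mathcal A$,
\begin{equation}\label{eq:drift}
mF'(\alpha)\ge c\Lambda d\,\psi(\alpha)\cos\alpha-e^{-cd}.
\end{equation}
There is a constant $\alpha_0\in[\pi/4,\pi/2)$ such that $F$ is concave on $[\alpha_0,\pi/2]$. If $k\ge3$, then $|F'(0)|\le Cd^{-3/4}$.
\end{lem}

\begin{proof}
\textbf{Case (i).} The $C^3$ bound follows from Assumption~\ref{as:smooth}. As in \eqref{eq:kernel},
\[
F=\E w_0(y)+\sum_{j\ge k,\ j\equiv k\ (\mathrm{mod}\ 2)}a_jq^j.
\]
So $F'\ge ka_k|q|^{k-1}\cos\alpha$ on $\mathcal A$, which gives \eqref{eq:drift}, and $F'(0)=0$ if $k\ge2$. For even $k$ we have $F\ge a_0>0$. For odd $k$,
\[
F\ge F(-\theta^*)\ge\tfrac12\int\E[p(y|Z)p(y|-Z)]\,\lambda(dy),
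\]
and this is positive because $p(y|\cdot)$ is continuous at $0$.

\textbf{Case (ii).} Differentiate \eqref{eq:Fhat} and apply \eqref{eq:G}. Every fixed $L^s$ norm of $r|\ip{\theta}{x}|+|v(x)-1|^{1/2}$ is $O(r)$, and the event $v(x)<1/2$ contributes $O(e^{-cd})$. This gives the $C^3$ bound. The bound on $F'(0)$ follows, and so does $F\ge c$, because $\E w_0(y)$ equals $a_0$ or $1/2$.

Write $F(\theta)=\E K(\xi)$, where $K(\xi)=\E\,w(y,\ip{\xi}{x})$, $\xi\sim N(r\theta,\delta^2I_d)$ and $\delta^2=(1-r^2)/d$. With $\rho=\|\xi\|$, the Hermite expansion gives, for $|\xi_1|<\rho$,
\[
K(\xi)=\sum_{j\ge0}\tilde a_j(\rho)\Big(\frac{\xi_1}\rho\Big)^j,\qquad
\tilde a_j(\rho)=\int p_j(y)\,\E[w(y,\rho Z)h_j(Z)]\,\lambda(dy).
\]
Here $|\tilde a_j|\le1$. For $j\ge1$, the function $\tilde a_j$ vanishes unless $j\ge k$ and $j\equiv k\pmod 2$. Also $\tilde a_k$ is continuous, with $\tilde a_k(1)=a_k$. So the derivative of $K$ in $\xi_1$ at fixed $\rho$ has the form $\xi_1^{k-1}\Psi(\xi_1,\rho)$, where $\Psi$ is even in $\xi_1$ and $\Psi\ge ka_k/2$ in a fixed neighborhood of $(0,1)$. Choose a smooth cutoff $\chi(\xi_1,\rho)\in[0,1]$ that is even in $\xi_1$, is supported in that neighborhood, and equals $1$ near $(0,1)$. Then $P(\chi\ne1)\le e^{-cd}$.

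Take $\omega=e_2$. Changing $\alpha$ rotates the law of $\xi$. The rotation fixes $\rho$ and moves $\xi_1$ at speed $\xi_2$. Differentiate $\E[\chi K]$ in this way, and differentiate $\E[(1-\chi)K]$ through the Gaussian density. The result is
\[
F'(\alpha)=\E\big[\chi\Psi\,\xi_2\xi_1^{k-1}\big]+O(e^{-cd}).
\]
The factors $\chi$ and $\Psi$ are functions of $(|\xi_1|,|\xi_2|,\xi_3,\dots,\xi_d)$. Given these variables, $\xi_2\xi_1^{k-1}$ has nonnegative mean for $\alpha\in\mathcal A$. Indeed, the two signs are independent, $\E\xi_2\ge0$, and either $k-1$ is even or $\E\xi_1\ge0$. We may therefore replace $\Psi$ by its lower bound and then remove $\chi$, to get
\[
F'(\alpha)\ge c\,r\cos\alpha\;\E(rq+\delta Z)^{k-1}-e^{-cd}.
\]
All terms in the binomial expansion of this moment are nonnegative, so it is at least $|rq|^{k-1}$. For $k\ge2$ it is also at least $r|q|\delta^{k-2}$: use the term linear in $q$ when $k$ is even, and the constant and quadratic terms when $k$ is odd. We have $mr\ge\Lambda d$ for $k=1$, and $mr^2\delta^{k-2}\ge c\Lambda d$ for $k\ge2$. This proves \eqref{eq:drift}.

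\textbf{Concavity.} In both cases we have shown that $F'(\pi/2-t)\ge cr^kt-e^{-cd}$ for $0\le t\le1$. By symmetry $F'(\pi/2)=0$, and $|F'''|\le Cr^k$. Taylor's formula at a small constant $t$ gives $F''(\pi/2)\le-cr^k$. Hence $F''\le0$ in a fixed neighborhood of $\pi/2$.
\end{proof}

\begin{lem}\label{lem:emp}
W.h.p.\ $\hat F\ge c$ on the sphere, and
\[
m\log\hat F(\theta)=\Phi(\alpha)+W(\theta),\qquad\|W\|_{C^2}\le d/L.
\]
Here $\Phi$ is concave on $[\alpha_0,\pi/2]$, and $\Phi'\ge c\Lambda d\,\psi(\alpha)\cos\alpha-1$ on $\mathcal A$.
\end{lem}

\begin{proof}
Put $F_1=F+\frac1n\sum_iw_0(y_i)-\E w_0(y)$ and $\Delta=\hat F-F_1$. The function $F_1$ differs from $F$ by a constant that is $o(1)$ w.h.p. The $l$-th derivative of $\Delta$ in the direction $e$ is the centered empirical average of
\[
H=r^l\,\partial_t^lG\big(y;r\ip{\theta}{x},v(x)\big)\ip{e}{x}^l,\qquad l=0,1,2.
\]
In case (i), Lemma~\ref{lem:unif} applies with $\beta_1=CL^2$ and $\beta_2=C$. In case (ii), for typical $x$, the bound \eqref{eq:G} gives $|H|\le C(rL)^k$ if $U\le L$. If $U>L$ it gives
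\[
|H|\le C(rU)^l\min\{1,rU\}^{(k-l)_+}\le Cr^{\min(k,2)}U^2.
\]
So the lemma applies with $\beta_1=C(rL)^k$ and $\beta_2=Cr^{\min(k,2)}$. Substituting the values of $m$ and $n$, we find in both cases that w.h.p.
\begin{equation}\label{eq:eta}
\|\Delta\|_{C^2}\le\eta:=C\Big(\beta_1\sqrt{\frac{dL}n}+\beta_2\frac{dL}n\Big),\qquad m\eta\le\frac d{L^2}.
\end{equation}
Take $\Phi=m\log F_1$ and $W=m\log(1+\Delta/F_1)$. By Lemma~\ref{lem:pop}, $F_1\ge c$ and $\|F_1\|_{C^2}\le C$. So $\hat F\ge c$ and $\|W\|_{C^2}\le Cm\eta\le d/L$. The claims about $\Phi$ follow from the same lemma.
\end{proof}

Let $\nu_\alpha$ be the conditional law of $\omega$ given $\alpha$ under $\tilde\pi$. Its density on $\S^{d-2}$ is proportional to $e^W$. The Bakry--\'Emery criterion \cite{bakry2014} states that such a measure has Poincar\'e constant at most $1/\kappa$ if the Ricci curvature minus the Riemannian Hessian of $W$ is at least $\kappa>0$. Here the Ricci curvature is $d-3$, and the Hessian has norm at most $2d/L$. Therefore
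\begin{equation}\label{eq:slice}
\Var_{\nu_\alpha}f\le\frac2d\,\nu_\alpha\big(\|\nabla_\omega f\|^2\big).
\end{equation}
The same holds with any function of $C^2$ norm at most $d/L$ in place of $W$.

The marginal density of $\alpha$ is proportional to $e^{M(\alpha)}$, where
\[
M(\alpha)=\Phi(\alpha)+(d-2)\log\cos\alpha+R(\alpha),\qquad R(\alpha)=\log\int e^{W}d\omega.
\]
We have $R'=\nu_\alpha(\partial_\alpha W)$ and $R''=\nu_\alpha(\partial_\alpha^2W)+\Var_{\nu_\alpha}(\partial_\alpha W)$. Both $|\partial_\alpha^2W|$ and $\|\nabla_\omega\partial_\alpha W\|$ are at most $2d/L$, so \eqref{eq:slice} gives
\begin{equation}\label{eq:R}
|R'|\le d/L,\qquad\Var_{\nu_\alpha}(\partial_\alpha W)\le8d/L^2,\qquad|R''|\le3d/L.
\end{equation}
Near the equator the signal $\Phi'$ can be much smaller than $d/L$, so we need a better bound on $R'(0)$.

\begin{lem}\label{lem:force}
If $k\ge2$, then w.h.p.\ $|R'(0)|\le\sqrt d$.
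\end{lem}

\begin{proof}
If $k$ is even, then $W(-\theta)=W(\theta)$, so $R$ is even and $R'(0)=0$. Let $k\ge3$ be odd. We have $R'(0)=\nu_0(\partial_1W)$, and we first replace $\nu_0$ by a measure that depends on the $z_i$ only through the labels.

Let $x^\perp=x-ze_1$, and let $\mathcal H$ be the $\sigma$-field generated by all the $(y_i,x_i^\perp)$. Given $\mathcal H$, the $z_i$ are independent. They have mean zero, because $p_1=0$.

Define $\Delta^\perp$ in the same way as $\Delta$, with $v(x^\perp)$ in place of $v(x)$ in both the empirical average and the expectation. The proof of \eqref{eq:eta} gives $\|\Delta^\perp\|_{C^2}\le C\eta$ w.h.p. We claim that also, w.h.p.,
\begin{equation}\label{eq:decouple}
\sup_{\theta\in\S^{d-1}}\|\nabla(\Delta-\Delta^\perp)\|\le C\eta/\sqrt d.
\end{equation}
In case (i) the left side is zero. In case (ii), a typical $x$ has $|v(x)-v(x^\perp)|\le L^2/d$. By $\partial_vG=\frac12\partial_t^2G$ and \eqref{eq:G}, the summand of the derivative in the direction $e$ is at most
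\[
C\frac{L^2}d\,rU\min\{1,r(U+L)\}^{k-3}\le\frac C{\sqrt d}\Big((rL)^k+r^2U^2\1\{U>L\}\Big).
\]
So \eqref{eq:decouple} follows from Lemma~\ref{lem:unif}.

On the equator, $F_1$ equals an $\mathcal H$-measurable constant $F_*\ge c$. Put $W^\perp=m\Delta^\perp/F_*$, so that $\|W^\perp\|_{C^2}\le d/L$. At a point of the equator,
\[
\nabla(W-W^\perp)=\frac{m\nabla(\Delta-\Delta^\perp)}{F_*}-\frac{m\Delta\,(\nabla\Delta+\nabla F)}{F_*\hat F}.
\]
The component of $\nabla F$ tangent to $\S^{d-1}$ has norm $|F'(0)|\le Cd^{-3/4}$, and $\eta\le d/m\le d^{-1/2}$. So the tangential component of $\nabla(W-W^\perp)$, which includes the direction $e_1$, has norm at most $Cm\eta/\sqrt d\le\sqrt d/L$.

Let $\nu^\perp\propto e^{W^\perp}$ on the equator. It is $\mathcal H$-measurable. Interpolate linearly between the potentials $W^\perp$ and $W$. Along the interpolation, the derivative of the mean of $\partial_1W^\perp$ is its covariance with $W-W^\perp$. By \eqref{eq:slice} this is at most $\frac2d\cdot\frac dL\cdot\frac{\sqrt d}L$ in absolute value. Hence
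\[
R'(0)=\nu^\perp(\partial_1W^\perp)+O(\sqrt d/L).
\]

For $\theta$ on the equator, $D_i(\theta)=r\,\partial_tG(y_i;r\ip{\theta}{x_i},v(x_i^\perp))$ is $\mathcal H$-measurable. In particular $\E[z_iD_i(\theta)]=0$, and
\[
\nu^\perp(\partial_1W^\perp)=\frac m{nF_*}\sum_iz_i\,\nu^\perp(D_i).
\]
W.h.p.\ $\sup_\theta\frac1n\sum_iD_i(\theta)^2\le C\beta_1^2$. This is immediate in case (i). In case (ii), apply Lemma~\ref{lem:unif} to $D_i^2$ with parameters $C\beta_1^2$ and $Cr^4$, and note that $\E D_i^2\le C\beta_1^2$ and $r^4dL/n=L/n\le\beta_1^2$. Also $\max_i\E[z_i^2|y_i]\le L^2$ w.h.p., because $\E\exp(\E[z^2|y]/4)\le\sqrt2$ by Jensen's inequality.

On these $\mathcal H$-measurable events, the last display has conditional mean zero and conditional variance at most $Cm^2L^2\beta_1^2/n$. By \eqref{eq:eta} this is at most $Cd/L^3$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:poincare}
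W.h.p.\ $\tilde\pi(\operatorname{dist}(\theta,\theta^*)^2>C/\Lambda)\le e^{-d}$, and
\[
\Var_{\tilde\pi}f\le C\,\tilde\pi(\|\nabla_{\S}f\|^2)
\]
for all $C^1$ functions $f$ on the sphere, which are required to be even when $k$ is even. Here $\nabla_\S$ is the spherical gradient.
\end{lem}

\begin{proof}
When $k$ is even, $M$ is even, so in all cases it suffices to study $M$ on $\mathcal A$. We bound $M'=\Phi'-(d-2)\tan\alpha+R'$ from below.

If $k\ge2$, then $|R'(\alpha)|\le\sqrt d+3d|\alpha|/L$ by \eqref{eq:R} and Lemma~\ref{lem:force}. Together with Lemma~\ref{lem:emp}, this gives on $\mathcal A$
\[
M'(\alpha)\ge\begin{cases}0,&\alpha\le-2d^{-1/2},\\-C\sqrt d,&|\alpha|\le2d^{-1/2},\\d\tan\alpha\,(c\Lambda\cos^2\alpha-C),&\alpha\ge2d^{-1/2}.\end{cases}
\]
If $k=1$, the same bounds follow from $\Phi'\ge c\Lambda d\cos\alpha-1$ and $|R'|\le d/L$. On $[\alpha_0,\pi/2)$ we also have $M''\le-(d-2)+3d/L<0$. Let $\alpha_*$ maximize $M$ on that interval. Since $\Lambda\to\infty$, the total decrease of $M$ to the left of $\alpha_*$ is bounded by a constant. Thus
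\begin{equation}\label{eq:unimodal}
M(\alpha)\le M(\alpha')+C\quad\text{whenever $\alpha\in\mathcal A$ and $\alpha'$ lies between $\alpha$ and $\alpha_*$.}
\end{equation}

Let $t=\sqrt{C_2/\Lambda}$ with $C_2$ a large constant. On $[\pi/2-3t,\pi/2-t]$ we have $M'\ge c\Lambda dt$. So $M$ rises by at least $cC_2d\ge2d$ over the first half of this interval, and does not fall over the second half. By \eqref{eq:unimodal}, the part of $\mathcal A$ to the left of $\pi/2-3t$ has relative mass at most $Ce^{-2d}/t\le e^{-d}$. This is the first claim.

For a function $\bar f$ on $\mathcal A$, the Cauchy--Schwarz inequality and \eqref{eq:unimodal} give
\[
\int_{\mathcal A}(\bar f(\alpha)-\bar f(\alpha_*))^2e^{M(\alpha)}d\alpha
\le\pi\int_{\mathcal A}\Big|\int_{\alpha_*}^\alpha\bar f'(\alpha')^2d\alpha'\Big|\,e^{M(\alpha)}d\alpha
\le C\int_{\mathcal A}\bar f'^2e^M.
\]
Apply this to $\bar f(\alpha)=\nu_\alpha(f)$, which is even when $k$ and $f$ are even. We have $\bar f'=\nu_\alpha(\partial_\alpha f)+\operatorname{Cov}_{\nu_\alpha}(f,\partial_\alpha W)$. By \eqref{eq:slice} and \eqref{eq:R}, the square of the covariance is at most $\nu_\alpha(\|\nabla_\omega f\|^2)$. Finally,
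\[
\Var_{\tilde\pi}f=\Var\bar f+\E\Var_{\nu_\alpha}f,\qquad(\partial_\alpha f)^2+\|\nabla_\omega f\|^2\le\|\nabla_\S f\|^2.
\]
Using \eqref{eq:slice} once more proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The concentration bound is in Lemma~\ref{lem:poincare}. It remains to transfer the Poincar\'e inequality to Algorithm~\ref{alg}. Its Dirichlet form is $\mathcal E=\frac14\mathcal E_{\rm ex}+\frac14\mathcal E_{\rm mv}$, with one term for exchanges and one for moves.

Let $f\in L^2(\Pi)$ be invariant under the sign change if $k$ is even, and arbitrary otherwise. Let $\Pi_\theta$ be the conditional law of the slots given $\theta$. Write $\bar f(\theta)$ and $V(\theta)$ for the mean and variance of $f(\theta,\cdot)$ under $\Pi_\theta$.

\textbf{Exchanges.} Under $\Pi_\theta$ the slots are independent with density $\gamma_\theta/\hat F(\theta)$. Since $w\le1$, a candidate $s'$ is accepted with probability at least $w(s')$. So the update of one slot dominates $\hat F(\theta)\ge c$ times the kernel that redraws it exactly. The Efron--Stein inequality gives
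\begin{equation}\label{eq:ex}
\tilde\pi(V)\le Cm\,\mathcal E_{\rm ex}(f).
\end{equation}

\textbf{Moves.} We have $\int|\gamma_\theta-\gamma_{\theta'}|\le C\sqrt d\,\|\theta-\theta'\|$. In case (i) this holds because $w$ is Lipschitz and $\|x_i\|\le2\sqrt d$. In case (ii) it follows from the total variation distance between two Gaussians. So if $\|\theta-\theta'\|\le b$, then
\[
\int\min\{\gamma_\theta^{\otimes m},\gamma_{\theta'}^{\otimes m}\}\ge\Big(\int\min\{\gamma_\theta,\gamma_{\theta'}\}\Big)^m\ge\frac12\max\{\hat F(\theta),\hat F(\theta')\}^m.
\]
In particular, the densities of $\tilde\pi$ at $\theta$ and $\theta'$ are within a factor of two. Let $\varrho$ be the probability measure proportional to the minimum on the left. Then $\varrho\le2\Pi_\theta$ and $\varrho\le2\Pi_{\theta'}$, so
\[
(\bar f(\theta)-\bar f(\theta'))^2\le6V(\theta)+6V(\theta')+3\int(f(\theta,s)-f(\theta',s))^2\varrho(ds).
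\]
Integrate against $\tilde\pi(d\theta)Q(\theta,d\theta')$. The minimum above is the factor that appears in the Dirichlet form of the move, so the last term contributes at most $12\,\mathcal E_{\rm mv}(f)$. With \eqref{eq:ex},
\[
\mathcal D:=\iint(\bar f(\theta)-\bar f(\theta'))^2\,\tilde\pi(d\theta)Q(\theta,d\theta')\le Cm\,\mathcal E(f).
\]

\textbf{Comparison with the gradient.} Let $u=Q\bar f$. This function is $C^1$, and it is even when $k$ is even. By Jensen's inequality, $\tilde\pi((\bar f-u)^2)\le\mathcal D$. Writing $Q$ also for the proposal density, we have
\[
\nabla_\S u(\theta)=\int\nabla_\S Q(\theta,\theta')\,(\bar f(\theta')-\bar f(\theta))\,\sigma(d\theta').
\]
By the Cauchy--Schwarz inequality, $\tilde\pi(\|\nabla_\S u\|^2)\le J\mathcal D$, where $J=\int\|\nabla_\S Q\|^2/Q\,d\sigma$. Let $\sigma_b$ be the measure of a cap of Euclidean radius $b$. The normalizing constant of $Q$ is at least $(b^2/d)^2\sigma_{b(1-1/d)}\ge cb^4\sigma_b/d^2$. Hence
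\[
J\le\frac{16b^2\sigma_b}{cb^4\sigma_b/d^2}\le Cm^2d^4.
\]
Lemma~\ref{lem:poincare} now gives
\[
\Var_\Pi f\le\tilde\pi(V)+2\mathcal D+2\Var_{\tilde\pi}u\le Cm^3d^4\,\mathcal E(f),
\]
which is the spectral gap bound.

The chain holds with probability $1/2$, so its spectrum is nonnegative. Its initial law is $\sigma(d\theta)\Pi_\theta(ds)$. Because $c\le\hat F\le1$, this law has density at most $e^{Cm}$ with respect to $\Pi$, and the density is invariant under the sign change when $k$ is even. So the total variation distance after $t$ steps is at most $\exp(Cm-t/(Cm^3d^4))$.
\end{proof}

\section{Lower bound for tempering and posterior sampling}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants may now depend on $\varepsilon$. By \eqref{eq:loglik}, on the sphere $\mu$ is an even function of $q$. For small $\varepsilon$, its derivative in $q$ is negative on $(0,\varepsilon]$.

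Fix a small constant $\eta_0>0$. If $n\ge Cd$ with $C$ large, then with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:grad}
\sup_{\|\theta\|\le1}\|\nabla^2\hat\mu(\theta)\|_{op}\le C_3,\qquad\sup_{\|\theta\|\le1}\|\nabla\hat\mu(\theta)-\nabla\mu(\theta)\|\le\eta_0,
\end{equation}
where $C_3$ depends only on $g$. The first bound follows from $\|\frac1n\sum_ix_ix_i^\top\|_{op}\le4$. It reduces the second to a net of constant spacing in $\theta$ and in the direction of differentiation. This net has $e^{O(d)}$ points, and at each of them we have an average of $n$ independent sub-Gaussian variables, so a union bound applies.

\textbf{Part (a).} Let $B=\{|q|\le\varepsilon/4\}$ and $S=\{\varepsilon/2\le|q|\le\varepsilon\}$. For small $\eta_0$, \eqref{eq:grad} gives $\min_B\hat\mu\ge\max_S\hat\mu+c_1$ for a constant $c_1>0$. The log likelihood is bounded. So Jensen's inequality and Hoeffding's bound on the moment generating function, which holds with or without replacement \cite{hoeffding1963}, give
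\[
e^{c_n\hat\mu(\theta)}\le\E_Ie^{c_n\hat\mu_I(\theta)}\le e^{c_n\hat\mu(\theta)+Cc_n^2/m}.
\]
Let $\pi'$ be the invariant marginal of the chain, and let $\rho_B$ be the infimum of its density on $B$. In both cases of (a), if $c$ is small, the density is at most $\rho_B$ on $S$.

The initial law restricted to $\{\theta_0\in B\}$ is at most $1/\rho_B$ times the invariant law. So for each $j$,
\[
P(\theta_0\in B,\ \theta_j\in S)\le\pi'(S)/\rho_B\le\sigma(S)\le e^{-cd}.
\]
Also $\sigma(B^c)\le e^{-cd}$. A chain with steps of size at most $\varepsilon/2$ must visit $S$ in passing from $B$ to $\{|q|\ge\varepsilon\}$. A union bound over $j\le t$ proves (a).

\textbf{Part (b).} Let $\Gamma(\theta)=\min\{1,e^{\sqrt d(|q|-\varepsilon)}\}$. We show that before time $T$, each step increases $\Gamma$ by at most $e^{-c\sqrt d}$ in conditional expectation. Take the maximal angle to be at most $\varepsilon/4$. If $|q|<\varepsilon/2$, the next value of $\Gamma$ is at most $e^{-\varepsilon\sqrt d/4}$. By symmetry it remains to treat $\varepsilon/2\le q<\varepsilon$.

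The proposal is $\cos\varphi\,\theta+\sin\varphi\,e$, where $e$ is a uniform unit vector orthogonal to $\theta$. Put $u=(\theta^*-q\theta)/\sqrt{1-q^2}$ and $\zeta=\ip{e}{u}$. The proposed overlap is $q\cos\varphi+\sqrt{1-q^2}\,\zeta\sin\varphi$, which is positive.

Pair $e$ with its reflection $e-2\zeta u$. The two proposals are joined by a chord parallel to $u$, which lies in the unit ball and within distance $\varphi$ of $\theta$. Since $\partial_u\mu(\theta)\le-c$, \eqref{eq:grad} shows that $\partial_u\hat\mu<0$ on this chord, provided $\eta_0$ and the maximal angle are small. So at every temperature, the acceptance probability $\kappa_+$ of the proposal with $\zeta>0$ is at most the acceptance probability $\kappa_-$ of its partner.

Put $X=\sqrt d\,q(1-\cos\varphi)$ and $Y=\sqrt{d(1-q^2)}\,|\zeta|\sin\varphi$. Averaged over the pair, the increment of $\Gamma$ is at most
\[
\frac{\Gamma}2\Big[\kappa_+(e^{-X+Y}-1)+\kappa_-(e^{-X-Y}-1)\Big]\le\Gamma\kappa_+\big(e^{-X+Y^2/2}-1\big).
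\]
Since $Y^2/2\le d\zeta^2(1-\cos\varphi)$, this is nonpositive unless $\zeta^2>\varepsilon/(2\sqrt d)$. That event has probability at most $e^{-c\sqrt d}$, and the increment never exceeds $1$. This proves the claim.

Finally, $\E\Gamma(\theta_0)\le e^{-c\sqrt d}$, so $P(T\le t)\le\E\Gamma(\theta_{\min(t,T)})\le(t+1)e^{-c\sqrt d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
Lemma~\ref{lem:unif}, with $\beta_1=CL^2$ and $\beta_2=C$, gives $\|\hat\mu-\mu\|_{C^2}=o(1)$ w.h.p. The difference $\mu(\theta^*)-\mu(\theta)$ is a Kullback--Leibler divergence. It is a continuous function of $q$, and it is positive for $|q|<1$ because $g$ is not constant. A cap of fixed radius has prior mass at least $e^{-Cd}$, and $n/d\to\infty$. So the posterior gives mass at most $e^{-cn}\le e^{-d}$ to the complement of the two caps of any fixed radius around $\pm\theta^*$.

Run Algorithm~\ref{alg} to accuracy $\epsilon/2$ and let $\hat\theta$ be its output. Except with probability $\epsilon/2+e^{-d}$, we have $\operatorname{dist}(\hat\theta,\theta^*)=o(1)$. Parametrize a cap around $\hat\theta$ by $\theta(u)=\sqrt{1-\|u\|^2}\,\hat\theta+u$, where $u\perp\hat\theta$ and $\|u\|\le c_2$.

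If $\hat\theta=\pm\theta^*$, the Hessian of $\mu(\theta(u))$ at $u=0$ is $-\mathcal I\,I_{d-1}$, where $\mathcal I=\E[(\partial_z\log p(y|z))^2]>0$. The third derivatives of $\mu$ are bounded. So for a small constant $c_2$, and for the actual $\hat\theta$, the Hessian of $n\hat\mu(\theta(u))$ is at most $-(n\mathcal I/2)I_{d-1}$ on the whole ball. The logarithm of the Jacobian $(1-\|u\|^2)^{-1/2}$ has bounded Hessian. Hence the posterior restricted to the cap is log-concave in $u$.

A log-concave density on a ball, whose logarithm can be evaluated and has a polynomially bounded Lipschitz constant, can be sampled to total variation accuracy $\epsilon/2$ in time polynomial in $d$ and $1/\epsilon$ \cite{lovasz2007}. The posterior is even, so multiplying this sample by a uniform random sign gives the result.
\end{proof}

\end{document}
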